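# TIMESTEP WEIGHTING IN GAUSSIAN DIFFUSION CLASSIFIERS: REACHABLE LABELS AND THE SHARING GAP OF A PERFECT MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion classifier can be audited by listing the labels that some nonnegative timestep weighting would select, and comparing the resulting label-aware ceiling with the best shared weighting. We ask what this audit reports when nothing is wrong with the model. In the Gaussian idealisation, the worst-case answers depend on the noise window only through its condenser capacity $\kappa$. With $C$ random class means and a fixed window, the largest expected number of reachable labels is $\exp\{(\kappa/8+o(1))(\log\log C)^2\}$, over all dimensions, spectra and timestep grids. For orthogonal means, we find the largest population sharing gap with its leading constant. It passes from zero to one as the logarithmic length of the window crosses $\sqrt{\log C}/\log\log C$, even when the model is correct and a shared weighting is exactly Bayes. For arbitrary means, we determine how far the ceiling's error can fall below a small Bayes error.

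## 1 INTRODUCTION

Diffusion classifiers compare class-conditional denoising losses pooled over noise levels (Li et al., 2023; Clark & Jaini, 2023). Anonymous (2027) calls a label *reachable* at an input if some nonnegative pooling makes it win. The frequency with which the true label is reachable is a ceiling on accuracy. Its excess over the best single weighting is the *sharing gap*.

That study reports gaps of 11 and 10 points on its original Stable Diffusion tables, along with small reachable sets. Among 37 Pet classes, refining the grid from 6 to 21 timesteps raises the mean number of reachable labels only from 2.55 to 2.92. Adding two distant timesteps raises it to 5.55. The study's Gaussian theory concerns whether a shared weighting can reproduce the Bayes partition, and estimates neither quantity.

A reference scale is therefore missing. Weights chosen with the label in hand can fit the noise in an input, so some gap should appear even when shared weighting is optimal. We ask how many labels this freedom can reach and how much ceiling it can buy.

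Counting timesteps does not settle the question, because the grid may be arbitrarily fine and its loss profiles linearly independent. We show that a window of capacity $\kappa$ acts like $\frac{\kappa}{2}\log\frac{\log C}{\kappa}$ free weights. The capacity is roughly the window's length in log signal-to-noise ratio, divided by $\pi^2$.

**Contributions.**

1. **Size of the reachable set.** Theorem 1 gives its sharp worst-case growth for random means, uniformly in the window.
2. **The gap of a perfect model.** Theorem 2 gives the largest gap for orthogonal means. The gap can approach one while a shared weighting is Bayes-optimal (Corollary 3).
3. **Arbitrary class geometry.** Theorem 4 sharply bounds the ratio of Bayes error to ceiling error. Proposition 5 shows that every nondegenerate window admits a gap close to one.

## 2 Related Work

**Reachability audits.** The closest work is Anonymous (2027), from which we take the definitions and the Gaussian reduction. Its Appendix S exhibits a two-input table with a positive gap despite a Bayes-preserving weighting. We determine the population size of this effect.

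**Random polytopes.** Reachable labels are vertices exposed by a cone of directions. In fixed dimension $T$, a Gaussian sample of size $C$ has order $(\log C)^{(T-1)/2}$ vertices (Affentranger & Schneider, 1992; Baryshnikov & Vitale, 1994). Hayakawa et al. (2023) relate hull membership to Tukey depth, up to a factor linear in the dimension. Giannopoulos & Tziotziou (2025) obtain optimal dimension-dependent thresholds for log-concave samples. Our bounds must survive unlimited grid refinement, so they cannot involve $T$. Our comparison of tails with Chernoff bounds adapts an idea of Brazitikos & Chasapis (2024).

**Universal decoding.** Merhav (2013) and Elkayam & Feder (2014) study decoding against a family of metrics by taking the most favourable metric for each codeword. Our counting argument uses that idea and the envelope integral of Shtarkov (1987). Mourtada (2023) characterises the logarithm of this integral, up to constant factors, for Gaussian location families. Here the family also changes variances, and we need the leading constant.

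**Capacity and approximation.** Squared-logarithmic entropy and capacity constants for analytic classes are classical (Kolmogorov & Tikhomirov, 1959; Widom, 1972). So is approximation of the Cauchy kernel through Zolotarev functions (see Beckermann & Townsend, 2017; Moussa, 2019). Appendix A derives versions for the squared kernel that control relative error uniformly in the window.

## 3 Problem setup: windows, ceilings and capacity

**Model and assumptions.** The label $y$ is uniform on $C$ classes with distinct means, and $x\mid y\sim\mathcal N(\nu_y,\Sigma_p)$. The denoiser is optimal for $\mathcal N(\nu_c,\Sigma_q)$, and both covariances are positive definite. Noise variances lie in a window $[s_-,s_+]$ with ratio $\rho=s_+/s_-$. Up to a class-independent term, the weighted expected loss is $(x-\nu_c)^\top f(\Sigma_q)(x-\nu_c)$ (Anonymous, 2027, Appendix H), where $f$ belongs to

$$\mathcal S=\Big\{\lambda\mapsto\sum_{i=1}^T\frac{w_i}{(s_i+\lambda)^2}:\ T\ge1,\ w_i>0,\ s_i\in[s_-,s_+]\Big\}.$$

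A factor $s_i$ has been absorbed into each weight.

Let $\mathcal R(x)$ contain the labels that are the strict minimiser for some $f\in\mathcal S$. The ceiling is $O=\Pr\{y\in\mathcal R(x)\}$, and $G^\star$ is the supremum of the accuracy over $f\in\mathcal S$. These are the population versions of the audit's counts at margin zero.

An instance is *Bayes-attaining* if $f(\Sigma_q)=\Sigma_p^{-1}$ for some $f\in\mathcal S$. Then $G^\star$ is the Bayes accuracy. It is *perfect* if also $\Sigma_q=\Sigma_p$.

**How large is a window?** The condenser formed by $[0,\infty]$ and $[-s_+,-s_-]$ has capacity

$$\kappa=\frac{\mathrm K(\sqrt{1-1/\rho})}{\pi\,\mathrm K(1/\sqrt\rho)},\qquad \log\rho\le\pi^2\kappa\le\log(16\rho), \tag{1}$$

where $\mathrm K$ is the complete elliptic integral as a function of its modulus. The audited supports $[250,750]$ and $[50,950]$ have $\kappa\approx0.64$ and $1.07$. Unless stated otherwise we assume $\rho\ge2$, so $\kappa\ge1/\pi$. Put

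$$t=\tfrac12\log\frac{\log C}{\kappa}.$$

In Theorems 1 and 2, $o(1)$ refers to $t\to\infty$, uniformly in $\rho\ge2$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Orthogonal means.** Call an instance *orthogonal* if there are orthogonal projectors $P_1,\dots,P_n$ summing to $I$ such that

$$\Sigma_q=\sum_j\lambda_jP_j,\qquad\Sigma_p=\sum_jp_jP_j,\qquad\langle P_j\nu_c,P_j\nu_{c'}\rangle=a_j^2\mathbf 1\{c=c'\},\quad a_j>0.$$

Such instances are high-dimensional limits of random means (Appendix B.2). Set $b_j=a_j\sqrt{p_j}$ and $\mu_j=a_j/\sqrt{p_j}$. Expanding the squares shows that $f$ selects the label maximising

$$\langle u,X_c\rangle,\qquad u=(b_jf(\lambda_j))_j,\qquad X_c=g_c+\mu\mathbf 1\{c=y\}, \tag{2}$$

where the $g_c$ are independent standard Gaussian vectors in $\mathbb R^n$. The vectors $u$, together with zero, form a closed convex cone $K$. Bayes uses $u=\mu$, so the instance is Bayes-attaining exactly when $\mu\in K$. Every pair of positive vectors $b,\mu$ can occur.

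## 4 How many labels can weighting reach?

Draw the means independently from $\mathcal N(0,\Gamma)$, where $\Gamma\succ0$ commutes with $\Sigma_q$. Isotropic means always qualify. Let $N(C,\rho)$ be the supremum of $\mathbb E|\mathcal R(x)|$ over all dimensions, all such $\Gamma,\Sigma_q$, and all $\Sigma_p$.

**Theorem 1 (Reachable labels).**

$$\log N(C,\rho)=\Big(\frac12+o(1)\Big)\kappa t^2=\Big(\frac18+o(1)\Big)\kappa\log^2\frac{\log C}{\kappa}.$$

*The lower bound holds with $\Sigma_p=\Sigma_q$, with $\lceil\kappa t\rceil$ timesteps, and with Bayes accuracy tending to any prescribed value in $(0,1)$.*

*Proof outline.* Each weighting defines an exponential tilt of the law of a rival mean. With high probability, every winning rival has likelihood ratio nearly $C$ under one of these tilts. Their envelope is controlled by covering $\mathcal S$ at relative accuracy $e^{-t}$. For the lower bound, an elliptic change of variables diagonalises the loss kernel and bounds the solid angle of $K$. Appendix B gives the full proof. □

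On a fixed window, the count exceeds every power of $\log C$ but is smaller than every power of $C$. Nonnegativity is essential. If $\Sigma_q$ has at least $C$ distinct eigenvalues, signed weights realise every spectral response. The classes' vectors of eigenspace losses are then almost surely linearly independent, so all $C$ labels are reachable.

## 5 Population sharing gaps

### 5.1 When does a perfect model have a large gap?

Define

$$\beta=\frac{\kappa t}{2\sqrt{2\log C}},\qquad\Theta(\beta)=2\Phi(\beta/2)-1.$$

**Theorem 2 (Largest sharing gap).** *Over orthogonal instances with $C$ classes,*

$$\sup\,(O-G^\star)=(1+o(1))\,\Theta(\beta).$$

*The same formula holds over Bayes-attaining orthogonal instances. If $\kappa/t\to\infty$, it also holds over perfect orthogonal instances.*

*Proof outline.* In every unit direction of $K$, the best rival scores at least about $\sqrt{2\log C}$. Adapting the weights adds at most about $\kappa t$ squared noise coordinates to the squared score of the true label. Near the decision threshold, this raises the score by $\beta$. Two constructions attain the increase. See Appendix C. □

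On a Bayes-attaining instance, no label-blind rule recovers any of the gap. Within the orthogonal family, covariance misspecification does not even increase the worst case to leading order when $\kappa/t\to\infty$.

**Corollary 3 (Two thresholds).** *Let $C\to\infty$.*

*(a) The largest gap over orthogonal instances tends to zero if $\log\rho\ll\sqrt{\log C}/\log\log C$. It tends to one, along perfect instances, if $\log\rho\gg\sqrt{\log C}/\log\log C$.*

*(b) $N(C,\rho)=C^{o(1)}$ if and only if $\log\rho=o(\log C)$.*

*Proof.* Enlarging the window cannot decrease $N$ or the gap of a Bayes-attaining instance. In (a) we may therefore assume $\kappa\le\sqrt{\log C}$. Then $t\asymp\log\log C$, and Theorem 2 applies. In (b), sufficiency follows from $\kappa t^2=t^2e^{-2t}\log C$. Conversely, suppose $\log\rho/\log C$ stays bounded away from zero along a subsequence. Shrink the window until $t$ is a large constant and apply Theorem 1. □

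### 5.2 What survives for arbitrary means?

**Theorem 4 (Error floor of the ceiling).** *Fix $C$ and $\rho$, and let $\varepsilon$ be the Bayes error. Uniformly over dimensions, means and commuting covariances, as $\varepsilon\to0$,*

$$1-O\ \ge\ \varepsilon\exp\Big\{-\Big(\frac\kappa8+o(1)\Big)\Big(\log\log\frac1\varepsilon\Big)^2\Big\}.$$

*For $C=2$, equality holds along a family of Bayes-attaining instances.*

Label-aware weighting can thus repair almost all Bayes errors, but it cannot improve their exponent. The next result shows that Theorem 2 needs an assumption on the means.

**Proposition 5 (Narrow windows).** *For every $\rho>1$, the supremum of $O-G^\star$ over Bayes-attaining instances, with $C$ and the means unrestricted, is one.*

Appendix D proves both statements.

## 6 Conclusion and limitations

The capacity of the noise window sets the worst-case scale of the reachability audit. A large sharing gap need not indicate a deficient weighting family, since it also occurs when a shared weighting is already optimal.

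The results concern expected Gaussian losses at margin zero. They converge slowly and do not predict the measured values for 10 or 37 classes. We report no experiments. Theorem 1 assumes that $\Gamma$ commutes with $\Sigma_q$, while Theorems 2 and 4 assume that $\Sigma_p$ does. The largest gap for arbitrary means at a given $C$ remains open.

## REFERENCES

F. Affentranger and R. Schneider. Random projections of regular simplices. *Discrete & Computational Geometry*, 1992.

Anonymous. Timestep weighting in frozen diffusion classifiers: Global partitions and pointwise reachability. Under review at ICLR, 2027.

Y. Baryshnikov and R. Vitale. Regular simplices and Gaussian samples. *Discrete & Computational Geometry*, 1994.

B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 2017. arXiv:1609.09494.

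S. Brazitikos and G. Chasapis. Sharp estimates for the Cramér transform of log-concave measures and geometric applications. Preprint, 2024.

K. Clark and P. Jaini. Text-to-image diffusion models are zero shot classifiers. *NeurIPS*, 2023.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 23.

N. Elkayam and M. Feder. A universal decoder relative to a given family of metrics. arXiv:1401.6432, 2014.

A. Giannopoulos and N. Tziotziou. Moments of the Cramér transform of log-concave probability measures. arXiv:2503.19528, 2025.

S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields*, 2023.

A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 1959.

A. Li, M. Prabhudesai, S. Duggal, E. Brown, and D. Pathak. Your diffusion model is secretly a zero-shot classifier. *ICCV*, 2023.

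N. Merhav. Universal decoding for arbitrary channels relative to a given class of decoding metrics. *IEEE Transactions on Information Theory*, 2013.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

J. Moussa. Minimax separation of the Cauchy kernel. arXiv:1909.06911, 2019.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.

H. Widom. Rational approximation and n-dimensional diameter. *Journal of Approximation Theory*, 1972.

## A THE GEOMETRY OF A NOISE WINDOW

Throughout, $A$ is a positive absolute constant that may change between occurrences.

We use Zolotarev's bound in the following form. For each $m\ge1$, there is a real rational function $\zeta=\mathsf p/\mathsf q$, with both degrees at most $m$, such that

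$$|\zeta(\lambda)/\zeta(-s)|\le4e^{-m/\kappa}\qquad(\lambda\ge0,\ s\in[s_-,s_+]). \tag{3}$$

See Beckermann & Townsend (2017), Corollary 3.2, Theorem 3.3 and the Möbius reduction in Corollary 4.2. The cross-ratio of our two intervals is $\rho$.

**Lemma 6 (Relative approximation).** *Let $h\ge1$ and $m=\lceil\kappa(h+3)\rceil$. There are function spaces $\{0\}=V_0\subset V_1\subset\cdots$, with $\dim V_k=(k+1)m-1$ for $k\ge1$, such that every $f\in\mathcal S$ has an approximant $f_k\in V_k$ satisfying $|f-f_k|\le e^{-kh}f$.*

*Proof.* For $k\ge1$, let $V_k$ consist of the polynomials of degree at most $(k+1)m-2$, divided by $\mathsf q^{k+1}$. These spaces are nested. Fix $s$ and put $z=\zeta(\lambda)/\zeta(-s)$, so that $|z|\le e^{-h}/5$ by (3).

The polynomial $1-(k+1)z^k+kz^{k+1}$ is divisible by $(1-z)^2$. Also, $\mathsf q(\lambda)(1-z)$ is a polynomial in $\lambda$ vanishing at $-s$. Hence

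$$\frac{1-(k+1)z^k+kz^{k+1}}{(s+\lambda)^2}\in V_k.$$

This approximates $(s+\lambda)^{-2}$ with relative error at most $(2k+1)|z|^k\le e^{-kh}$. Positive combinations preserve the bound. □

For a cone $K$ as in (2), let $U_k=\{(b_j\phi(\lambda_j))_j:\phi\in V_k\}$, and let $\Pi_k$ project onto $U_{k+1}\ominus U_k$. Its rank is at most $m$, or $2m$ when $k=0$. Lemma 6 gives

$$u=\sum_{k\ge0}\Pi_ku,\qquad\|\Pi_ku\|\le e^{-kh}\|u\|\qquad(u\in K). \tag{4}$$

**Lemma 7 (Covering).** *Identify $f\in\mathcal S$ with its values at finitely many positive points. Let $\mathcal F\subset\mathcal S$ be a level set of a functional that is strictly increasing in each value. For $\tau\ge1$, in the metric $\|\log f-\log f'\|_\infty$, the set $\mathcal F$ has an $e^{-\tau}$-net of size at most $\exp\{\kappa(\tau^2/2+A\tau^{3/2})\}$.*

*Proof.* First normalise $\sum_iw_i=1$. Differentiation shows that $\log((s_++\lambda)^2f(\lambda))$ is 1-Lipschitz in

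$$\xi=2\log\frac{s_++\lambda}{s_-+\lambda}\in(0,2\log\rho),$$

and it tends to zero as $\xi\to0$. By (1), the normalised family therefore splits into at most $e^{A\kappa}$ cells, each with a reference function $f_*$ such that $1/2\le f/f_*\le2$. Within a cell, use the norm $\max|f|/f_*$.

Apply Lemma 6 with $h=\sqrt\tau$, and consider a subset of a cell with diameter at most $8e^{-(k-1)h}$. Its approximants in $V_k$ have errors at most $2e^{-kh}$ and lie in a ball of radius $12e^{-(k-1)h}$. By the volume bound, at most

$$(1+12e^h)^{(k+1)m}\le e^{(h+3)(k+1)m}$$

balls of radius $2e^{-kh}$ cover them. This splits the subset into pieces of diameter at most $8e^{-kh}$.

Iterate for $k=1,\dots,J$, where $J=\lceil(\tau+4)/h\rceil$. The final pieces have logarithmic diameter at most $16e^{-Jh}<e^{-\tau}/2$. The logarithm of their number is at most

$$A\kappa+m(h+3)J(J+3)/2\le\kappa(\tau^2/2+A\tau^{3/2}).$$

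Finally, suppose that $f,f'$ are at distance $\delta$ and that $\alpha f,\alpha'f'\in\mathcal F$. Neither rescaled vector strictly dominates the other, so $|\log(\alpha/\alpha')|\le\delta$. Rescaling onto $\mathcal F$ thus at most doubles distances. □

**Lemma 8 (Diagonalisation).** *Let $\rho>1$ and $n\ge\kappa$. There are $s_1,\dots,s_n$ in the window and positive $\lambda_j,b_j,w_i$ such that the matrix $B_{ji}=b_jw_i/(s_i+\lambda_j)^2$ is symmetric, with eigenvalues satisfying*

$$\tfrac14e^{-l/\kappa}\le\alpha_l\le1\qquad(1\le l\le n).$$

*In particular, $B\mathbb R^n_+\subset K$ and $\det B\ge4^{-n}e^{-n(n+1)/(2\kappa)}$.*

*Proof.* We use classical formulas for the Weierstrass function (DLMF, Chapter 23). Let $\wp$ have half-periods $\pi$ and $\omega=\mathrm i/\kappa$, and half-period values $e_1>e_2>e_3$. By (1), $(e_1-e_3)/(e_1-e_2)=\rho$. Set

$$s(u)=e_1-\wp(u+\omega),\qquad\lambda(v)=\wp(v)-e_1\qquad(0<u,v<\pi).$$

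Both functions decrease. After a common rescaling, their ranges are $(s_-,s_+)$ and $(0,\infty)$. With $c_k=k/\sinh(k/\kappa)$, the addition formula and Fourier expansion read

$$\frac{\wp'(z)\wp'(v)}{(\wp(z)-\wp(v))^2}=\wp(z-v)-\wp(z+v),\qquad\wp(u+\omega)=\text{const}-\sum_{k\ge1}c_k\cos ku.$$

Taking $z=u+\omega$ gives an identity unaffected by the rescaling:

$$\frac{s'(u)\lambda'(v)}{(s(u)+\lambda(v))^2}=2\sum_{k\ge1}c_k\sin ku\sin kv.$$

Sample both variables at $\pi j/(n+1)$, $1\le j\le n$, and divide by $4\kappa(n+1)$ to define $B$. The discrete sine vectors diagonalise it, with

$$\alpha_l=\frac1{4\kappa}\sum_{k\ge1,\ k\equiv\pm l\ (\mathrm{mod}\ 2n+2)}c_k.$$

The lower bound follows from $c_l\ge\kappa e^{-l/\kappa}$. For the upper bound, each block of $n+1$ consecutive indices contributes one term, and $c_k$ decreases. The sum is therefore at most $\kappa(1+\sum_{j\ge1}j/\sinh j)<4\kappa$. □

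## B PROOF OF THEOREM 1

### B.1 Upper bound

Condition on $(x,y)$, and work in a common eigenbasis of $\Sigma_q$ and $\Gamma=\operatorname{diag}(\gamma_j)$. The $C-1$ rivals give independent copies of a vector $Y$, whose coordinates are independent squares of $\mathcal N(x_j,\gamma_j)$ variables. A rival's loss is $\langle f,Y\rangle$, where $f_j=f(\lambda_j)$.

**Tilts.** Put $\psi(f)=\log\mathbb Ee^{-\langle f,Y\rangle}$ and $\ell_f=-\langle f,Y\rangle-\psi(f)$. Let $\Pr_f$ have density $e^{\ell_f}$ with respect to the law of $Y$. Under this tilt, $Y_j$ has variance $v_j(f_j)$, where

$$v_j(\theta)=\frac{2\gamma_j^2}{(1+2\theta\gamma_j)^2}+\frac{4x_j^2\gamma_j}{(1+2\theta\gamma_j)^3}.$$

The divergence $\mathbb E_f\ell_f=\sum_j\int_0^{f_j}\theta v_j(\theta)\,d\theta$ is strictly increasing and unbounded in each coordinate. Set

$$R=\log C-4\log\log C,\qquad\mathcal F=\{f\in\mathcal S:\mathbb E_f\ell_f=R\}.$$

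Every weighting has a positive multiple in $\mathcal F$, and Lemma 7 applies.

Since $v_j$ decreases, $\sum_jf_j^2v_j(f_j/2)\le8R$ on $\mathcal F$. If $|\delta|\le\eta f$ coordinatewise and $\eta\le1/2$, Taylor's theorem gives

$$0\le\log\mathbb E_fe^{-\langle\delta,Y-\mathbb E_fY\rangle}=\psi(f+\delta)-\psi(f)-\langle\nabla\psi(f),\delta\rangle\le4\eta^2R. \tag{5}$$

**A tail bound.** We claim that

$$\Pr\{\ell_f\ge R\}\ge e^{-R}/(AR)\qquad(f\in\mathcal F). \tag{6}$$

Let $Z=\langle f,Y\rangle$ and $z=\mathbb E_fZ$. The probability in (6) is $p=\Pr\{Z\le z\}\in(0,1)$. The variable $Z$ is a convex function of a Gaussian vector. Marginals of log-concave functions are log-concave (Prékopa, 1973), so its distribution function is log-concave.

Hence some $\alpha>0$ satisfies $\Pr\{Z\le z+v\}\le\min(1,pe^{\alpha v})$ for all real $v$. Integration by parts at $\theta=(1-1/R)\alpha$ yields

$$\mathbb Ee^{-\theta(Z-z)}\le Rp^{1-1/R}.$$

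The left side is minimised at $\theta=1$, where it equals $e^{-R}$. This proves (6).

**Chaining.** For $f_0\in\mathcal F$ and $\tau\ge2$, let $S$ be the supremum of $|\langle f-f_0,Y-\mathbb E_{f_0}Y\rangle|$ over $f\in\mathcal F$ within distance $e^{-\tau}$ of $f_0$. For these $f$, equation (5) gives

$$-S-16e^{-2\tau}R\le\ell_f-\ell_{f_0}\le S. \tag{7}$$

Starting at $f_0$, approximate $f$ through nets of radii $e^{-\tau-k}$, $k\ge1$. The increments at level $k$ are bounded coordinatewise by $8e^{-\tau-k}f_0$. Including signs, there are at most $e^{A\kappa(\tau+k)^2}$ of them.

Let $S_k$ be their largest pairing with $Y-\mathbb E_{f_0}Y$, so that $S\le\sum_kS_k$. For $1\le q\le e^\tau/16$, Hölder's inequality and (5) give

$$\log\mathbb E_{f_0}e^{qS}\le\sum_{k\ge1}2^{-k}\log\mathbb E_{f_0}e^{2^kqS_k}\le A(\kappa\tau^2+q^2e^{-2\tau}R). \tag{8}$$

**The envelope.** Take $\tau=q=t$. Since $e^{-2t}R\le\kappa$, equation (8) and Jensen's inequality give $\mathbb E_{f_0}e^S\le e^{A\kappa t}$. Using (7) and summing over an $e^{-t}$-net,

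$$\mathbb E\sup_{f\in\mathcal F}e^{\ell_f}\le\exp\{\kappa(t^2/2+At^{3/2})\}. \tag{9}$$

**Every weighting has a strong rival.** Now take $\tau=4\log R$ and $q=R^3$. For large $t$ we have $\kappa\le R$. The net then has at most $e^{R^2}$ points, and (8) gives $\Pr_{f_0}\{S>1/2\}\le e^{R^2-R^3/2}$. By (6) and a change of measure,

$$\Pr\{\ell_{f_0}\ge R,\ S\le1/2\}\ge\frac{e^{-R}}{AR}-e^{-R}\Pr\nolimits_{f_0}\{S>1/2\}\ge\frac{(\log C)^3}{AC}.$$

A union bound shows that, except with probability $1/C$, each of these events contains a rival. By (7), every $f\in\mathcal F$ then has a rival with $\ell_f\ge R-1$.

The winner maximises $\ell_f$, so each reachable rival satisfies $\sup_f\ell_f\ge R-1$. Markov's inequality gives

$$\mathbb E|\mathcal R(x)|\le2+Ce^{1-R}\,\mathbb E\sup_fe^{\ell_f}.$$

Here $Ce^{-R}=(\log C)^4$, and $\log\log C=2t+\log\kappa\le A\kappa t$. Equation (9) completes the upper bound.

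### B.2 Lower bound

Define $r$ by $\bar\Phi(r)=1/C$, so that $r\le\sqrt{2\log C}$ and $r\sim\sqrt{2\log C}$. Let $M$ be the maximum of $C-1$ independent standard normals. We use the standard estimates

$$\mathbb E|M-r|\le A/r,\qquad\bar\Phi(r-v)\ge e^{rv/2}/C\quad(0\le v\le r). \tag{10}$$

Take the orthogonal instance given by Lemma 8 with $n=\lceil\kappa t\rceil$ and $p_j=\lambda_j$. Fix $z\in\mathbb R$ and rescale $b$ so that $\|\mu\|=r+z$. This leaves $K$ unchanged. The Bayes accuracy is $\mathbb E\Phi(r+z-M)$, which tends to $\Phi(z)$.

Suppose a rival has $g_c\in B\mathbb R^n_+$ and $\|g_c\|^2\ge2\log C$. In the direction $g_c/\|g_c\|$, all other labels score below $r$ with conditional probability at least $\bar\Phi(z)/e$. In that case $c$ is reachable.

The norm and direction of $g_c$ are independent. Changing variables with $\|B\|\le1$, and bounding the chi-squared density, gives

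$$\Pr\{g_c\in B\mathbb R^n_+\}\ge2^{-n}\det B,\qquad\Pr\{\|g_c\|^2\ge2\log C\}\ge\frac1C\Big(\frac{\log C}n\Big)^{n/2-1}.$$

For large $t$, it follows that

$$\log\mathbb E|\mathcal R(x)|\ge nt-\frac{n^2}{2\kappa}-A\kappa t\log t=\Big(\frac12-o(1)\Big)\kappa t^2.$$

To pass to random means, give each $P_j$ rank $J$ and set $\Gamma=\sum_ja_j^2P_j/J$. As $J\to\infty$, the Gram matrices $\langle P_j\nu_c,P_j\nu_{c'}\rangle$ converge to those of the orthogonal instance.

Given the means and $y$, the table $(\|P_j(x-\nu_c)\|^2-\|P_jx\|^2)_{j,c}$ is Gaussian, with parameters continuous in these matrices. It therefore converges in law. Reachability is an open condition on this table, so the portmanteau theorem transfers the lower bound. Bayes accuracy also converges, because ties have probability zero. □

## C PROOF OF THEOREM 2

By passing to subsequences, it suffices to treat bounded $\beta$ and $\beta\to\infty$.

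Suppose first that $\beta$ is bounded. With $r$ as in (10), we eventually have $\kappa\le r$. Moreover,

$$t\asymp\log r,\qquad1/r=o(\beta),\qquad\Theta(\beta)\asymp\beta.$$

Let $u_*$ maximise $\langle u,\mu\rangle$ over unit vectors of $K$, with value $D>0$. By (2) and (10),

$$G^\star=\mathbb E\Phi(D-M)=\Phi(D-r)+o(\beta). \tag{11}$$

### C.1 Upper bound

**The rivals.** By Lemma 7, the unit vectors of $K$ have a Euclidean $r^{-4}$-net of size at most $e^H$, where $H=A\kappa t^2$. Put

$$\Delta_0=\frac2r\log(2H+2\log r)=o(\beta).$$

By (10), except with probability $1/r$, every net direction has a rival scoring at least $r-\Delta_0$.

Apply (4) with $h=1$. Gaussian concentration gives $\|\Pi_kg_c\|\le\sqrt{2m}+2r(k+1)$ for all $k$ and $c$, except with probability $1/r$. On this event, unit vectors $u,u'\in K$ satisfy

$$|\langle u-u',g_c\rangle|\le\sum_k(2e^{-k}\|u-u'\|)^{1/2}\|\Pi_kg_c\|\le Ar\|u-u'\|^{1/2}.$$

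Thus, except with probability $2/r$, every unit direction of $K$ has a rival scoring at least $r-\Delta_0-A/r$.

**The true label.** Now apply (4) with $h=\sqrt t$. Set $k_0=\lceil\sqrt t\rceil$ and $U=U_{k_0}+\mathbb Ru_*$, and define

$$Z=\langle u_*,g_y\rangle,\qquad Q=\|\Pi_Ug_y\|^2-Z^2,\qquad S=\sup_{u\in K,\ \|u\|=1}|\langle u,\Pi_{U^\perp}g_y\rangle|.$$

These variables are independent. The dimension bound of Lemma 6 and equation (4) give

$$\mathbb EQ\le(1+o(1))\kappa t,\qquad\mathbb ES\le2e^{-t}\sqrt m\le A\kappa t^{1/4}/r=o(\beta).$$

Since $Du_*$ is the projection of $\mu$ onto $K$, every $u\in K$ satisfies $\langle u,\mu\rangle\le D\langle u,u_*\rangle$. The true label therefore scores at most $\sqrt{(D+Z)^2+Q}+S$ in any unit direction of $K$.

**Comparison.** Outside the exceptional event for the rivals, reachability of $y$ requires

$$\sqrt{(D+Z)^2+Q}\ge r-\Delta,\qquad\Delta=S+\Delta_0+A/r.$$

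By Markov's inequality, $Q\le r^{3/2}$ and $\Delta\le\sqrt r$ except with probability $o(\beta)$. The requirement then forces $|D+Z|\ge(1-o(1))r$. Using $\sqrt{v^2+Q}\le|v|+Q/(2|v|)$, we obtain

$$|D+Z|\ge r-\Delta',\qquad\Delta'=\Delta+(1+o(1))\frac Q{2r}.$$

Here $\Delta'$ is independent of $Z$, and $\mathbb E\Delta'\le(1+o(1))\beta$. The case $D+Z\le-r/2$ has probability $o(\beta)$. Hence

$$O\le\mathbb E\Phi(D-r+\Delta')+o(\beta).$$

An interval of length $v$ has Gaussian mass at most $\Theta(v)$, and $\Theta$ is concave. Jensen's inequality and (11) give $O-G^\star\le(1+o(1))\Theta(\beta)$.

### C.2 Lower bound

Fix $\eta\in(0,1/2)$. We construct instances with

$$n=(1-\eta+o(1))\kappa t,\qquad\mu\in K,\qquad\|\mu\|=D=r-\beta/2,\qquad\Pr\{X_y\notin K\}\le1/r. \tag{12}$$

**Bayes-attaining instances.** Use Lemma 8 with $n=\lfloor(1-\eta)\kappa t\rfloor$, and choose $\mu=\alpha B\mathbf 1$ of norm $D$. Then $\alpha\ge D/\sqrt n\ge e^t/\sqrt t$.

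Each coordinate of $B^{-1}g_y/\alpha$ has standard deviation at most $4\sqrt t\,e^{-\eta t}$. Since $t\asymp\log r$, a union bound shows that all coordinates exceed $-1$ except with probability $1/r$. This gives (12).

**Perfect instances.** Suppose $\kappa/t\to\infty$, so that $L=\log\rho\sim\pi^2\kappa$. Put $\delta=\pi^2/((1-\eta)t)$ and take the grid $s_i=s_-e^{i\delta}$, $0\le i\delta\le L$. Index the eigenspaces by

$$I=\{j:3t\le j\delta\le L-3t\},\qquad n=|I|\sim(1-\eta)\kappa t,$$

and set $\lambda_j=p_j=s_j$ and $\mu_j=D/\sqrt n$. With $\varphi(v)=\operatorname{sech}^2(v/2)$, the cone contains $u^{(i)}=(\varphi((i-j)\delta))_{j\in I}$ for every grid index $i$.

The columns with $i\in I$ form a Toeplitz matrix $B'$. The Fourier transform of $\varphi$ is $\hat\varphi(\xi)=4\pi\xi/\sinh(\pi\xi)$. By Poisson summation, the symbol of $B'$, and hence its least eigenvalue, is at least

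$$\delta^{-1}\hat\varphi(\pi/\delta)\ge e^{-(1-\eta)t}.$$

Let $\Lambda=\sum_{i\in\mathbb Z}\varphi(i\delta)\le At$. Since $\varphi(v)\le4e^{-|v|}$, the remainder $v_0=\Lambda\mathbf 1-\sum_iu^{(i)}$ has norm at most $At^2e^{-3t}$. Now

$$\frac{\Lambda\sqrt n}D X_y=\sum_iu^{(i)}+B'w,\qquad w=B'^{-1}\Big(v_0+\frac{\Lambda\sqrt n}Dg_y\Big).$$

The coordinates of $w$ have means $o(1)$ and standard deviations at most $At^{3/2}e^{-\eta t}$. They all exceed $-1$ except with probability $1/r$, and they also do so when $g_y=0$. This gives (12).

**The resulting gap.** When $X_y\in K$, use $X_y$ itself as the direction. The largest rival score then has the law of $M$, independently of $X_y$. Also $\|X_y\|^2=(D+Z)^2+Q$, with independent $Z\sim\mathcal N(0,1)$ and $Q\sim\chi^2_{n-1}$.

For $M>0$, the inequality $D+Z>M-Q/(2M)$ implies $\|X_y\|>M$. Therefore

$$O-G^\star\ge\mathbb E\Big[\Phi\Big(D-M+\frac Q{2M}\Big)-\Phi(D-M);\ M>0\Big]-\frac2r.$$

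The integrand is nonnegative. In probability, $M-r\to0$ and $Q/(2M\beta)\to1-\eta$. The gap is thus at least

$$(1-o(1))\big[\Phi(\beta/2-\eta\beta)-\Phi(-\beta/2)\big].$$

Letting $\eta\downarrow0$ completes the bounded case.

If $\beta\to\infty$, the upper bound is trivial. For the lower bound, shrink the window until $\beta$ equals a prescribed constant. The smaller window has $\kappa/t\to\infty$, so the perfect construction applies. Restoring the window preserves $G^\star$ and cannot decrease $O$. Letting the constant grow finishes the proof. □

## D PROOFS FOR ARBITRARY MEANS

### D.1 Theorem 4

**Reduction to a pair.** Choose two classes at the smallest Mahalanobis distance $2D$, with mean difference $\delta$. Then $\bar\Phi(D)/C\le\varepsilon\le C\bar\Phi(D)$, so

$$\tau:=\log D=\big(\tfrac12+o(1)\big)\log\log(1/\varepsilon).$$

Work in a common eigenbasis, where $\Sigma_p=\operatorname{diag}(p_j)$, and discard coordinates with $\delta_j=0$. When one of the two classes is true, the other's excess loss is $2\langle u,\mu+g\rangle$. Here $g$ is standard Gaussian, and $u$ ranges over the nonzero vectors of the cone $K$ of (2), now with

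$$b_j=|\delta_j|\sqrt{p_j},\qquad\mu_j=\frac{|\delta_j|}{2\sqrt{p_j}},\qquad\|\mu\|=D.$$

Writing $K^\circ$ for the polar cone, we have $1-O\ge C^{-1}\Pr\{\mu+g\in K^\circ\}$. For $C=2$, the ceiling's error equals this probability.

**The floor.** Fix a unit vector $u_0\in K$. Two members of $\mathcal S$ with total weight one have ratio in $[\rho^{-2},\rho^2]$. Hence $\langle u,u_0\rangle\ge\rho^{-4}\|u\|$ on $K$. The symmetric set

$$E=\{v:|\langle u,v\rangle|\le\|u\|/D\text{ for all }u\in K\}$$

therefore satisfies $E-\rho^4u_0/D\subset K^\circ$. By Jensen's inequality, translating a symmetric set by $v$ multiplies its Gaussian measure by at least $e^{-\|v\|^2/2}$. Thus

$$\Pr\{\mu+g\in K^\circ\}\ge e^{-(D+\rho^4/D)^2/2}\Pr\{g\in E\}.$$

Apply (4) with $h=\sqrt\tau$, and choose an orthonormal basis for the range of each $\Pi_k$. We have $g\in E$ whenever, for every $k$, its coordinates in that basis are bounded in modulus by

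$$z_k=2^{-k-1}e^{kh-\tau}/\sqrt{2m}.$$

A standard normal variable lies in $[-z,z]$ with probability at least $z/(z+2)$. Consequently,

$$-\log\Pr\{g\in E\}\le\sum_k\operatorname{rank}(\Pi_k)\log(1+2/z_k)\le(1+o(1))\frac{m\tau^2}{2h}=\Big(\frac12+o(1)\Big)\kappa\tau^2.$$

Together with $\varepsilon\le Ce^{-D^2/2}$, this proves the inequality.

**Sharpness.** Take $C=2$ and use Lemma 8 with $n=\lceil\kappa\tau\rceil$. Choose $\mu=\alpha B\mathbf 1$ of norm $D$, so that $\alpha\ge D/\sqrt n$. Setting $p_j=b_j/(2\mu_j)$ and $\delta_j=b_j/\sqrt{p_j}$ realises these vectors. The instance is Bayes-attaining because $\mu\in K$. Then

$$1-O\le e^{-D^2/2}\int_{B^\top v\le0}e^{\alpha\langle\mathbf 1,B^\top v\rangle}dv=\frac{e^{-D^2/2}}{\alpha^n\det B}\le e^{-D^2/2-(1/2-o(1))\kappa\tau^2}.$$

Since $\varepsilon=\bar\Phi(D)\ge e^{-D^2/2}/(AD)$, the bound is attained. □

### D.2 Proposition 5

Fix $\ell>0$ and $n\ge\kappa$. Take the preceding two-class construction with $\mu=Du_0$, where $u_0=B\mathbf 1/\|B\mathbf 1\|$ is interior to $K$. Form the product of $J=\lceil\ell/\bar\Phi(D)\rceil$ copies, which has $2^J$ classes. It is Bayes-attaining, and

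$$G^\star=(1-\bar\Phi(D))^J\le e^{-\ell}.$$

The true label wins under $u$ exactly when $\langle u,\mu+g_i\rangle>0$ in every copy $i$.

Put $\xi_i=D(D+\langle u_0,g_i\rangle)$, and let $g_i'$ be the projection of $g_i$ onto $u_0^\perp$. These variables are all independent. For large $D$, the points $\xi_i$ have total intensity at most $2\ell e^\xi\,d\xi$. Hence, for $I=\{i:\xi_i\le1\}$, both $|I|$ and $\max_{i\in I}|\xi_i|$ are bounded in probability, uniformly in $n$ and large $D$.

Set $v=n^{-3/4}\sum_{i\in I}g_i'$. As $n\to\infty$, we have $\|v\|\to0$ and $\min_{i\in I}\langle v,g_i'\rangle\to\infty$ in probability. Thus $\xi_i+\langle v,g_i'\rangle>0$ for all $i\in I$, with probability tending to one.

Given all the $\xi_i$, the remaining vectors $g_i'$ are independent of $v$. The probability that $\|v\|\le\eta$ and the same inequality fails for some $i\notin I$ is therefore at most

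$$2\ell\int_1^\infty e^\xi\,\bar\Phi(\xi/\eta)\,d\xi,$$

which tends to zero with $\eta$.

Finally, for fixed $n$ and large $D$, the vector $u=u_0+v/D$ lies in $K$ whenever $\|v\|\le1$. It satisfies $D\langle u,\mu+g_i\rangle=\xi_i+\langle v,g_i'\rangle$. Choosing $\ell$, then $n$, then $D$ sufficiently large makes $G^\star$ arbitrarily close to zero and $O$ arbitrarily close to one. □
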